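# Which Designs Force a Lasso Tradeoff? A Diagonal Dominance Criterion under Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under linear sparsity and an i.i.d. Gaussian design, the Lasso cannot gain power without making false discoveries, however strong the signals are. We ask which designs have this property. We consider deterministic designs of bounded spectral norm whose signal columns remain well conditioned when a small fraction of the other columns is added. The coefficients follow a spike-and-slab prior with a regular symmetric slab of full support. The answer is governed by one number, which measures how far the Gram matrix is from having a diagonally dominant inverse and involves neither the sparsity nor the slab. If this number stays away from zero, then the false discovery proportion is bounded below at every positive power level, for any bounded noise level, including zero. This covers every design in the class with $n\le\delta p$ and $\delta<1$. Conversely, if the whole design is well conditioned and its inverse Gram matrix is dominant with a margin, then at vanishing noise the Lasso reaches full power with a vanishing false discovery proportion. For well-conditioned designs without noise, approximate dominance is necessary and sufficient for the spurious coefficients to be negligible in $\ell_2$ norm.

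## 1 Introduction

Let a response $y\in\mathbb R^n$ and a design $X\in\mathbb R^{n\times p}$ be related by
$$y=X\beta+z ,$$
where $z$ is noise. For $\lambda>0$, the Lasso [12] returns a minimizer
$$\widehat\beta(\lambda)\in\operatorname*{argmin}_{b\in\mathbb R^p}\ \tfrac12\|y-Xb\|^2+\lambda\|b\|_1 .$$
Write $S$ for the support of $\beta$, $N$ for its complement, and $\widehat S$ for the support of $\widehat\beta(\lambda)$. The number of false discoveries is $V(\lambda)=|\widehat S\cap N|$. The false discovery proportion and the true positive proportion are
$$\mathrm{FDP}(\lambda)=\frac{V(\lambda)}{|\widehat S|\vee1},\qquad \mathrm{TPP}(\lambda)=\frac{|\widehat S\cap S|}{|S|\vee 1}.$$

Suppose that $|S|$ is proportional to $p$. For i.i.d. Gaussian designs, the attainable pairs $(\mathrm{TPP},\mathrm{FDP})$ lie above a curve that is positive at every positive power. For orthogonal designs there is no such curve, since strong signals are selected with no errors. A practitioner holds one fixed matrix, which is usually of neither kind. This paper gives a criterion, in terms of $X^\top X$ alone, for which behavior to expect.

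### 1.1 Prior Art and Our Contribution

Su, Bogdan and Candès [11] found the lower boundary of the tradeoff diagram for i.i.d. Gaussian designs, using the asymptotics of [1]. They attributed it to the noise that shrinkage leaves in the residual, and expected the phenomenon to be more general. Wang, Yang, Bu and Su [14] determined the whole attainable region for the same designs. They observed similar diagrams in simulations with other designs and left these without a theory.

Exact asymptotics are now available for further ensembles, including Gaussian rows with a general covariance [3] and nearly deterministic matrices with generic singular vectors [4]. Liu and Rigollet [8] studied the consistency of thresholded and knockoff procedures under correlated Gaussian designs. These works rely on randomness or genericity of the design.

For a fixed design, the classical tool is the irrepresentable condition [13, 16]. It concerns exact recovery of a given sign pattern. Its failure produces an error, but does not show that errors make up a positive fraction of the discoveries, or that they occur early. Random supports of sublinear size are treated in [2, 6].

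Diagonal dominance of $(X^\top X)^{-1}$ appears in Meinshausen, Rocha and Yu [9], who show that it makes the Lasso and Dantzig paths coincide. It is related to the positive cone condition of [5], and it is known to imply the irrepresentable condition for all supports.

Our main contribution is a converse. Under the assumptions of Section 2, a design that is not approximately dominant produces linearly many false discoveries at every positive power level. We also prove a robust form of the known sufficiency. To our knowledge, no such criterion was available for deterministic designs under linear sparsity.

The proof does not use approximate message passing. A convexity inequality shows that the shrinkage noise of [11] is large enough to select null variables, unless they have nearly $\ell_1$-bounded regressions on the signal variables. A greedy argument then passes from these regressions, which depend on the random support, to the full Gram matrix.

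## 2 Main Results

Throughout, $p\to\infty$, and $n$ and $X$ depend on $p$. We put $G=X^\top X$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. "With high probability" means with probability tending to one. The noise is $z=\sigma g$, where $g\sim\mathcal N(0,I_n)$ is independent of $\beta$, and $\sigma\ge0$ may depend on $p$. Our working assumptions are the following.

**(A1) Prior.** The $\beta_j$ are i.i.d. Each is zero with probability $1-\epsilon$, for a fixed $\epsilon\in(0,1)$, and otherwise has a fixed density $f$. This density is symmetric, continuous and positive. It satisfies a Poincaré inequality, and for some $K<\infty$,
$$\int \frac{f(t-x)^2}{f(t)}\,dt\le e^{Kx^2}\qquad\text{for all }x\in\mathbb R. \tag{2.1}$$

**(A2) Design.** The matrix $X$ is deterministic, and there are constants $\kappa\ge1$ and $\gamma>0$ as follows. Call $T\subset[p]$ *regular* if $\|X_Tx\|\ge\|x\|/\kappa$ for all $x$. Then $\|X\|\le\kappa$, and with high probability $S$ belongs to
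$$\mathcal E=\{T:\ T\cup F\text{ is regular for every }F\text{ with }|F|\le\gamma p\}.$$

Gaussian and Laplace slabs satisfy (A1). So does any bounded symmetric distribution convolved with a Gaussian of arbitrarily small variance; the Poincaré inequality in this case follows from [17]. Assumption (A2) follows from the sparse Riesz condition [15] at any sparsity ratio larger than $\epsilon$, together with the bound on $\|X\|$. It allows $n<p$.

### 2.1 The Dominance Criterion

**Definition 2.1.** For $0<a\le1$, the *dominance defect* of $X$ is
$$d_a(X)=\frac1p\sum_{l=1}^p\ \inf\Big\{\|Gh-e_l\|^2:\ h\in\mathbb R^p,\ \sum_{j\ne l}|h_j|\le a\,h_l\Big\},$$
where $e_l$ is the $l$th coordinate vector.

Thus $d_1(X)$ is the infimum of $\|GH-I\|_F^2/p$ over column diagonally dominant matrices $H$ with nonnegative diagonal. It lies in $[0,1]$ and is defined even if $G$ is singular. Taking $a<1$ asks for dominance with a margin.

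**Theorem 1 (The dominance criterion).** Assume (A1) and (A2), and fix $\Lambda<\infty$.

**(a)** Suppose that $\liminf d_1(X)>0$. There is $c>0$, not depending on $\sigma$, such that with high probability
$$V(\lambda)\ge cp\qquad\text{and}\qquad\|\widehat\beta_N(\lambda)\|^2\ge c\lambda^2p$$
simultaneously for all $\lambda\in(0,\Lambda]$ and all Lasso minimizers.

**(b)** Suppose that all eigenvalues of $G$ lie in $[\kappa^{-2},\kappa^2]$ and that $d_a(X)\to0$ for some $a\le1$. Let $\rho_p\to0$. Uniformly over $\lambda\in(0,\Lambda]$ with $\sigma\le\rho_p\lambda$, we have
$$\|\widehat\beta_N(\lambda)\|^2/(\lambda^2p)\to0\quad\text{in probability}.$$
If $a<1$, then also $V(\lambda)/p\to0$ in probability, uniformly over the same range.

For well-conditioned designs without noise, the two parts match. Applying (a) along subsequences, we see that $\|\widehat\beta_N\|^2=o_P(\lambda^2p)$ if and only if $d_1(X)\to0$. If this holds for one sparsity, one slab and one $\lambda$, then it holds for all of them. For the *number* of false discoveries, the theorem leaves open the borderline designs that are dominant without a margin.

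In terms of the tradeoff diagram, the theorem reads as follows.

**Corollary 2.** Under the hypotheses of Theorem 1(a), for all $u>0$ and $\sigma_0<\infty$ there is $q>0$ such that, whenever $\sigma\le\sigma_0$, with high probability
$$\mathrm{TPP}(\lambda)\ge u\ \Longrightarrow\ \mathrm{FDP}(\lambda)\ge q\qquad\text{for all }\lambda>0 .$$
Under the hypotheses of Theorem 1(b) with $a<1$, we have $(\mathrm{TPP},\mathrm{FDP})\to(1,0)$ in probability whenever $\lambda\to0$ and $\sigma/\lambda\to0$.

The first statement covers every data-driven choice of $\lambda$. Multiplying all signals by $M$ is equivalent to dividing $\lambda$ and $\sigma$ by $M$, so stronger signals do not remove the bound $q$.

Three cases illustrate the criterion. The last two are verified in Section 4.

*Case 1: Undersampling.* Since $GH$ has rank at most $n$, we have $d_1(X)\ge1-n/p$. Every design that satisfies (A2) with $n\le\delta p$, $\delta<1$, therefore has a tradeoff at every power level.

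*Case 2: Uniformly weak correlations.* If $\max_{i,j}|G_{ij}-\mathbf 1_{i=j}|\to0$, then $d_1(X)\to0$ only if $\|G-I\|_F^2=o(p)$. Such a design avoids the tradeoff only if it is nearly orthogonal in this stronger sense.

*Case 3: Local correlations.* The Gram matrix $G_{ij}=r^{|i-j|}$ has no tradeoff at vanishing noise, for any $|r|<1$. If instead only adjacent variables have correlation $r$, with $|r|<1/2$, there is a transition at $|r|=3/10$. Its location is the same for every sparsity.

## 3 Proofs

We compare the Lasso with the *oracle Lasso*, which uses only the columns in $S$. This comparison is standard [13], and it underlies the heuristic in [11, Section 3.2].

For regular $T$ and $l\notin T$, let
$$c_l(T)=G_{TT}^{-1}G_{Tl}$$
be the regression coefficients of $X_l$ on $X_T$. The matrix $C(T)$ with these rows has $\|C(T)\|\le\kappa^2$. With $B$ the unit $\ell_1$ ball and $\operatorname{dist}$ the Euclidean distance, put
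$$Q(T)=\frac1p\sum_{l\notin T}\operatorname{dist}\big(c_l(T),B\big)^2 .$$

Condition on a regular $S$, and write $C=C(S)$. Let $b=b(\lambda)\in\mathbb R^S$ be the oracle Lasso solution, and let
$$w=w(\lambda)=X_S^\top(y-X_Sb)/\lambda\in[-1,1]^S$$
be its subgradient. With $P_S$ the projection onto the span of $X_S$, we have
$$\beta_S-b=\lambda G_{SS}^{-1}w-\sigma G_{SS}^{-1}X_S^\top g, \tag{3.1}$$
$$v:=X_N^\top(y-X_Sb)/\lambda=Cw+\rho\zeta,\qquad \rho=\sigma/\lambda,\quad \zeta=X_N^\top(I-P_S)g. \tag{3.2}$$
Let $\xi$ be $v$ minus its projection onto the cube $[-1,1]^N$. It records how much the oracle solution violates the optimality conditions of the full Lasso.

The Poincaré inequality tensorizes [7]. Hence, for a constant $C_P$, an $L$-Lipschitz function of $(\beta_S,g)$ has variance at most $C_PL^2$. Applying the inequality to the square of the centered function bounds its fourth moment by $5C_P^2L^4$.

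The Lasso residual is a projection of $y$ onto a convex set, so $w(\lambda)$ is $\kappa(\kappa+\sigma)/\lambda$-Lipschitz in $(\beta_S,g)$. It is an odd function, and so has mean zero. The vector $\zeta$ is centered and $\kappa$-Lipschitz. It is independent of $w$, because $w$ depends on $g$ only through $P_Sg$.

Two lemmas are used in both parts of the proof.

**Lemma 3.1.** Let $S$ be regular, let $\widehat\beta$ be a Lasso minimizer with set of false discoveries $F$, and put $\widehat v=X_N^\top(y-X\widehat\beta)/\lambda$. Then $\|\widehat\beta_N\|\ge\lambda\|\xi\|/\kappa^2$. If $S\cup F$ is regular, then
$$\|\xi\|\le\|v-\widehat v\|\le\kappa^2\|\xi_F\|,\qquad \|\widehat\beta_N\|\le\kappa^2\lambda\|\xi_F\| .$$

*Proof.* Pad $b$ and $\xi$ with zeros, and set $\Delta=\widehat\beta-b$. The Lasso objective has the subgradient $-\lambda\xi$ at $b$ and the subgradient $0$ at $\widehat\beta$. Monotonicity of the subdifferential of the penalty gives
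$$\|X\Delta\|^2\le\lambda\langle\xi,\Delta\rangle=\lambda\langle\xi_F,\widehat\beta_F\rangle .$$
Since $\widehat v$ lies in the cube, $\|\xi\|\le\|v-\widehat v\|\le\kappa\|X\Delta\|/\lambda$. These two inequalities give the first claim.

If $S\cup F$ is regular, then $\|\widehat\beta_F\|\le\|\Delta\|\le\kappa\|X\Delta\|$. Hence $\|X\Delta\|\le\kappa\lambda\|\xi_F\|$, and the other claims follow. ∎

**Lemma 3.2.** Fix $\Lambda,\rho_0,t>0$. There is a finite set $\mathcal L\subset(0,\Lambda]$, independent of $p$, $\sigma$ and $S$, with the following property. Given a regular $S$, with high probability every $\lambda\in(0,\Lambda]$ with $\sigma\le\rho_0\lambda$ has a $\lambda'\in\mathcal L$ such that
$$\|w(\lambda)-w(\lambda')\|\le t\sqrt p .$$

This is proved in Appendix A. All statements conditional on $S$ are uniform over the sets $S$ under consideration.

### 3.1 Proof of Part (a) of Theorem 1

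The first step shows that a positive defect is visible in the regressions on a random support.

**Lemma 3.3.** If $\liminf d_1(X)>0$, there is $q_0>0$ such that, with high probability, $S\in\mathcal E$ and $Q(S)\ge q_0$.

*Proof.* Suppose not. Along a subsequence there are then $q_p\to0$ such that
$$\mathcal A=\{T\in\mathcal E:\ Q(T)\le q_p\}$$
has probability at least $1/p$. By the bounded differences inequality [7], $S$ is with high probability within Hamming distance $p^{2/3}$ of $\mathcal A$. Lemma A.2 then shows that $Q(S)\to0$ in probability. Since $Q\le\kappa^4$, we get
$$\mathbb E\big[Q(S)\mathbf 1\{S\text{ regular}\}\big]\to0 .$$
We will deduce that $d_1(X)\to0$ along this subsequence.

*Step 1: Candidate columns of the inverse.* Let $l$ be uniform on $[p]$. Let $T$ contain $l$, and contain every other index independently with probability $\epsilon$. Given $l$, the set $T$ has the law of $S$ conditioned on $l\in S$, and $T\setminus\{l\}$ has the law of $S$ conditioned on $l\notin S$. In particular, $T\in\mathcal E$ with high probability.

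For regular $T$, let $h=h(l,T)$ be the $l$th column of $G_{TT}^{-1}$, padded with zeros. Then
$$h=h_l\big(e_l-c_l(T\setminus\{l\})\big),\qquad h_l=\|Xh\|^2\le\kappa^2,\qquad \|h\|\le\kappa^2,\qquad Gh=e_l+\ell .$$
The error $\ell=\ell(l,T)$ vanishes on $T$. For $j\notin T$, its entry $\ell_j$ is the $l$th entry of $c_j(T)$. Define
$$\alpha(l,T)=\operatorname{dist}\big(c_l(T\setminus\{l\}),B\big),\qquad m_\tau(l,T)=\sum_j\ell_j^2\,\mathbf 1\{|\ell_j|\le\tau\},$$
and set both to zero when $T$ is not regular.

Every vector $c$ satisfies $\sum_i\min(|c_i|,\tau)^2\le2\tau+2\operatorname{dist}(c,B)^2$. Summing this over the rows of $C(S)$ bounds the total mass of its small entries, and hence also the average over its columns. Therefore
$$\mathbb E\,\alpha^2=o(1),\qquad \mathbb E\,m_\tau\le2\tau/\epsilon+o(1). \tag{3.3}$$
So $h$ is nearly dominant, and the small entries of $\ell$ are harmless. It remains to remove the large entries.

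*Step 2: Greedy enlargement.* If $T\subset T'$ are regular, then $Xh(l,T)$ is the orthogonal projection of $Xh(l,T')$ onto the span of $X_T$. Consequently
$$\|\ell(l,T')-\ell(l,T)\|^2\le\kappa^2\big(h_l(l,T')-h_l(l,T)\big). \tag{3.4}$$

Starting from $T\in\mathcal E$, repeatedly add the index $j$ with the largest $|\ell_j|$, breaking ties by a fixed rule. Let $T^\tau$ be the first set reached at which $\|\ell\|_\infty\le\tau$. By (3.4), each earlier step raises $h_l$ by more than $\tau^2/\kappa^2$. Thus there are at most $\kappa^4/\tau^2$ steps, and for large $p$ all sets involved are regular.

We claim that the enlargement changes the law of $(l,T)$ by a bounded factor. Suppose that a step with $|\ell_j|>\tau$ leads from $T'\setminus\{j\}$ to $T'$. Block inversion gives
$$\ell_j(l,T'\setminus\{j\})=-\frac{h_j(l,T')}{(G_{T'T'}^{-1})_{jj}} .$$
The denominator is at least $1/G_{jj}\ge\kappa^{-2}$, so $|h_j(l,T')|>\tau/\kappa^2$. Since $\|h(l,T')\|\le\kappa^2$, the set $T'$ has at most $\kappa^8/\tau^2$ such predecessors. Each is at most $1/\epsilon$ times as likely as $T'$. Hence every nonnegative function $\chi$ satisfies
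$$\mathbb E\big[\chi(l,T^\tau)\mathbf 1\{T\in\mathcal E\}\big]\le A(\tau)\,\mathbb E\chi(l,T),\qquad A(\tau)=\sum_{0\le i\le\kappa^4/\tau^2}\Big(\frac{\kappa^8}{\epsilon\tau^2}\Big)^i. \tag{3.5}$$

*Step 3: Choice of a scale.* Fix an integer $J$. Choose $1=\tau_1>\tau_2>\dots>\tau_{J+1}>0$ so that
$$4A(\tau_i)\tau_{i+1}/\epsilon\le J^{-2}\qquad\text{for all }i\le J .$$
Write $T_i=T^{\tau_i}$. These sets are nested. By (3.3) and (3.5),
$$\mathbb E\Big[\mathbf 1\{T\in\mathcal E\}\sum_{i\le J}\Big(m_{2\tau_{i+1}}(l,T_i)+\kappa^8\alpha(l,T_i)^2\Big)\Big]\le\frac1J+o(1). \tag{3.6}$$

The values $h_l(l,T_i)$ are nondecreasing and lie in $[0,\kappa^2]$. So for some $i\le J$, the increase from $T_i$ to $T_{i+1}$ is at most $\kappa^2/J$. Any entry of $\ell(l,T_i)$ larger than $2\tau_{i+1}$ in magnitude changes by at least half its magnitude on passing to $T_{i+1}$. By (3.4),
$$\|\ell(l,T_i)\|^2\le m_{2\tau_{i+1}}(l,T_i)+4\kappa^4/J .$$

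In the formula for $h(l,T_i)$, replace $c_l(T_i\setminus\{l\})$ by its projection onto $B$. The resulting vector $h^\circ$ is admissible in Definition 2.1 with $a=1$, and
$$\|Gh^\circ-e_l\|\le\|\ell(l,T_i)\|+\kappa^4\alpha(l,T_i).$$
When $T\notin\mathcal E$, use $h^\circ=0$. Averaging over $(l,T)$ and using (3.6), we find
$$d_1(X)\le(2+8\kappa^4)/J+o(1).$$
As $J$ is arbitrary, this contradicts the hypothesis. ∎

The second step shows that regressions outside the $\ell_1$ ball make the shrinkage noise $Cw$ leave the cube. The bound must be uniform in $\lambda$, although the signs and the set of selected signals both depend on $\beta$. We split each row of $C$ into an $\ell_1$ part and an $\ell_2$ part, as in the tail bounds for Rademacher sums in [10].

**Lemma 3.4.** For all $q_0,\Lambda,\sigma_0>0$ there is $c_0>0$ such that the following holds. If $S$ is regular, $Q(S)\ge q_0$, $\lambda\le\Lambda$ and $\sigma\le\sigma_0$, then
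$$\mathbb E\Big[\operatorname{dist}\big(Cw(\lambda),[-1,1]^N\big)^2\,\Big|\,S\Big]\ge c_0^2\,p .$$

*Proof.* All expectations are conditional on $S$.

*Step 1: A convexity inequality.* For $x\in\mathbb R^S$, define
$$\Phi(x)=\min_{b'\in\mathbb R^S}\ \frac1{2\lambda}\|y+X_Sx-X_Sb'\|^2+\|b'\|_1 .$$
This function is convex. Its gradient $w^x$ is the oracle subgradient when $\beta_S$ is replaced by $\beta_S+x$. Put $\mu=\lambda\kappa^2$. For every $\omega$ with $\|w+\omega\|_\infty\le1$, we claim that
$$\Phi(x)-\Phi(0)-\langle w,x\rangle\ge\langle\omega,x+b\rangle-\tfrac\mu2\|\omega\|^2. \tag{3.7}$$

To see this, write $b'=b+s$. By regularity, the quadratic term exceeds its value at $x=s=0$ by at least $\langle w,x-s\rangle+\|x-s\|^2/(2\mu)$. Also,
$$\|b+s\|_1\ge\langle w+\omega,b+s\rangle=\|b\|_1+\langle w,s\rangle+\langle\omega,b+s\rangle .$$
Adding these bounds and minimizing over $s$ gives (3.7).

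For $\theta_j\in[0,1]$, apply (3.7) to $x$ with $\omega_j=\theta_j(\operatorname{sign}x_j-w_j)$, and to $-x$ with $\omega_j=\theta_j(-\operatorname{sign}x_j-w_j)$. Add the results, and use $w_jb_j=|b_j|$. Optimizing over the $\theta_j$ yields
$$\frac{\Phi(x)+\Phi(-x)}2-\Phi(0)\ge\sum_{j\in S}\varphi(|x_j|,b_j),$$
where
$$\varphi(r,b_j)=\max_{0\le\theta\le1}\big\{\theta(r-|b_j|)-\mu\theta^2\big\}\ge0 .$$
By symmetry of $(\beta_S,g)$, we have $\mathbb E\Phi(x)=\mathbb E\Phi(-x)$. By convexity, $\langle x,w^x\rangle\ge\Phi(x)-\Phi(0)$. Hence
$$\mathbb E\langle x,w^x\rangle\ge\sum_{j\in S}\mathbb E\varphi(|x_j|,b_j). \tag{3.8}$$

*Step 2: The contribution of one coordinate.* By (3.1),
$$\mathbb E\|\beta_S-b\|^2\le K_1p,\qquad K_1=2\kappa^4\Lambda^2+2\kappa^2\sigma_0^2 .$$
Fix $L>0$, and call $j\in S$ *good* if $\mathbb E(\beta_j-b_j)^2\le L^2/2$. At most $2K_1p/L^2$ indices are not good.

We claim that there are $c_1,K_2>0$, independent of $p,S,\lambda,\sigma$, such that every good $j$ satisfies
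$$\mathbb E\varphi(r,b_j)\ge r-K_2,\qquad \mathbb E\varphi(r,b_j)\ge c_1\min(r^2,r)\qquad(r\ge0). \tag{3.9}$$
The first bound follows by taking $\theta=1$.

For the second, Lemma A.1 provides an interval $I_j$, independent of $\beta_j$ and of length at least $2\lambda/\kappa^2$, such that
$$|b_j|=\operatorname{dist}(\beta_j,I_j),\qquad \beta_j-b_j\in I_j .$$
By Markov's inequality, $I_j$ meets $[-L,L]$ with probability at least $1/2$. Let $f_L$ be the minimum of $f$ on $[-L-1,L+1]$. For $r\le1$, it follows that
$$\mathbb P(|b_j|\le r/2)\ge\tfrac12f_L\min\big(1,\ r+2\lambda/\kappa^2\big).$$
On this event, the choice $\theta=r/(r+4\mu)$ gives
$$\varphi(r,b_j)\ge\frac{r^2}{4(r+4\lambda\kappa^2)} .$$
The product of these two lower bounds is at least $c_1r^2$, uniformly over $\lambda\in(0,\Lambda]$. For $r>1$, use that $\varphi$ is convex in $r$ and vanishes at $r=0$. This proves (3.9).

*Step 3: Shifting the signals.* Fix $R\ge\max(1,4K_2^2)$ and a row $c=c_l(S)$. Put
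$$\psi_l^2=\mathbb E\big(|\langle c,w\rangle|-1\big)_+^2 .$$
Since $\|c\|\le\kappa^2$, condition (2.1) shows that the likelihood ratio of $\beta_S+Rc$ with respect to $\beta_S$ has $L^2$ norm at most $A=\exp(KR^2\kappa^4/2)$. By Cauchy–Schwarz,
$$\mathbb E\langle c,w^{Rc}\rangle\le1+A\psi_l .$$

Write $c=c'+c''+c'''$. Here $c'$ contains the good coordinates of magnitude at least $R^{-1/2}$, $c''$ contains the other good coordinates, and $c'''$ contains the rest. Apply (3.8) with $x=Rc$ and divide by $R$. The two bounds in (3.9), used for $c'$ and $c''$ respectively, give
$$(1-K_2R^{-1/2})\|c'\|_1+c_1R^{1/2}\|c''\|^2\le1+A\psi_l .$$
In particular,
$$\operatorname{dist}(c',B)\le2K_2R^{-1/2}+2A\psi_l,\qquad \|c''\|^2\le\frac{1+A\psi_l}{c_1R^{1/2}} .$$
Each column of $C$ has norm at most $\kappa^2$. So the sum of $\|c'''\|^2$ over all rows is at most $2\kappa^4K_1p/L^2$. With $\bar\psi^2=p^{-1}\sum_l\psi_l^2$, we obtain
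$$q_0\le Q(S)\le3\Big(\frac{8K_2^2}R+8A^2\bar\psi^2+\frac{1+A\bar\psi}{c_1R^{1/2}}+\frac{2\kappa^4K_1}{L^2}\Big).$$
Choose $L$ and then $R$ so that the terms not involving $\bar\psi$ total at most $q_0/2$. This forces $\bar\psi\ge c_0$ for a constant $c_0>0$, which is the assertion. ∎

It remains to exclude the possibility that a few false discoveries repair all these violations.

*Proof of Theorem 1(a).* By Lemma 3.3, we may condition on $S\in\mathcal E$ with $Q(S)\ge q_0$ and $|N|\ge(1-\epsilon)p/2$. We will find $\eta\in(0,\gamma]$ and $c'>0$ such that, with high probability, for all $\lambda\le\Lambda$,
$$\|\xi\|\ge c'\sqrt p\qquad\text{and}\qquad\|\xi\|>\kappa^2\|\xi_F\|\ \text{ whenever }|F|\le\eta p. \tag{3.10}$$
Lemma 3.1 then gives $V(\lambda)>\eta p$ and $\|\widehat\beta_N\|\ge c'\lambda\sqrt p/\kappa^2$, as required.

For $U\in\mathbb R^N$, put $M_\eta(U)=\max_{|F|\le\eta p}\|U_F\|$. By Cauchy–Schwarz,
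$$M_\eta(U)^2\le\sqrt{\eta p}\,\Big(\sum_lU_l^4\Big)^{1/2}.$$
Suppose that $U$ is a centered Lipschitz function of $(\beta_S,g)$, with Lipschitz constant bounded in $p$. The fourth-moment and variance bounds then show that, with high probability,
$$M_\eta(U)\le K_3\,\eta^{1/4}\sqrt p, \tag{3.11}$$
where $K_3$ depends only on that constant and on $C_P$.

*Large noise.* Each $S\cup\{l\}$ is regular, so $|N|/\kappa^2\le\mathbb E\|\zeta\|^2\le\kappa^2p$. Thus, with high probability,
$$c_2\sqrt p\le\|\zeta\|\le2\kappa\sqrt p,\qquad c_2=\frac{\sqrt{1-\epsilon}}{2\kappa}.$$
Put $\rho_0=8\kappa^4/c_2$. By (3.11), for small $\eta$ we have $\kappa^2M_\eta(\zeta)\le c_2\sqrt p/8$ with high probability. For every $\lambda$ with $\rho>\rho_0$ and every $|F|\le\eta p$, equation (3.2) gives
$$\|\xi\|\ge\rho c_2\sqrt p-(\kappa^2+1)\sqrt p\ge\tfrac34\rho c_2\sqrt p,$$
$$\kappa^2\|\xi_F\|\le\kappa^4\sqrt p+\kappa^2\rho M_\eta(\zeta)\le\tfrac14\rho c_2\sqrt p .$$
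This proves (3.10) in this range.

*Moderate or zero noise.* Now let $\rho\le\rho_0$, so that $\sigma\le\rho_0\Lambda$. Take $c_0$ from Lemma 3.4 with $\sigma_0=\rho_0\Lambda$. Apply Lemma 3.2 with $t=c_0/(16\kappa^4)$, and take a sufficiently fine finite grid in $[0,\rho_0]$. With high probability, every $v(\lambda)$ in this range is within $c_0\sqrt p/(8\kappa^2)$ of one of the finitely many vectors
$$U=Cw(\lambda')+\rho'\zeta,\qquad\lambda'\in\mathcal L,\quad\rho'\text{ in the grid}.$$

Each $U$ is centered, with a bounded Lipschitz constant. Since $\zeta$ is centered and independent of $w$, Jensen's inequality and Lemma 3.4 give
$$\mathbb E\operatorname{dist}(U,[-1,1]^N)^2\ge c_0^2p .$$
This distance has bounded variance, so it exceeds $\frac34c_0\sqrt p$ with high probability. By (3.11), for small $\eta$ we also have $M_\eta(U)\le c_0\sqrt p/(8\kappa^2)$ with high probability.

Therefore $\|\xi\|\ge\frac58c_0\sqrt p$, whereas $\kappa^2\|\xi_F\|\le\frac14c_0\sqrt p$ for all $|F|\le\eta p$. This completes (3.10). None of the constants depends on $\sigma$. ∎

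### 3.2 Proof of Part (b) of Theorem 1

Here every set is regular. We first pass from the defect to the regression coefficients.

**Lemma 3.5.** Under the hypotheses of Theorem 1(b), uniformly in $S$,
$$\sum_{l\in N}\operatorname{dist}\big(c_l(S),aB\big)^2=o(p).$$

*Proof.* Put $H=G^{-1}$, and let $D$ be its diagonal part. Let $h$ be admissible for the index $l$ in Definition 2.1. Its off-diagonal entries have $\ell_1$ norm at most $aH_{ll}+|h_l-H_{ll}|$. Hence the off-diagonal part of column $l$ of $H$ lies within
$$2\|h-He_l\|\le2\kappa^2\|Gh-e_l\|$$
of the $\ell_1$ ball of radius $aH_{ll}$.

Project each column's off-diagonal part onto this ball. This moves every entry toward zero without changing its sign. For each pair of positions $(i,j)$ and $(j,i)$, keep the resulting value of smaller magnitude in both. We obtain a symmetric matrix $H^\circ$ with diagonal $D$ such that
$$\sum_{j\ne l}|H^\circ_{lj}|\le aH_{ll},\qquad\|H-H^\circ\|_F^2\le8\kappa^4p\,d_a(X)=o(p).$$

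For a positive definite $M$, write $\Gamma(M)=-M_{NN}^{-1}M_{NS}$. Block inversion gives $C=\Gamma(H)$. Fix $t\in(0,1)$. By Gershgorin's theorem, the spectrum of $H^\circ+tD$ lies in $[t\kappa^{-2},3\kappa^2]$.

If $x=\Gamma(H^\circ+tD)x'$ with $\|x'\|_\infty\le1$, then dominance gives
$$\|x\|_\infty\le\frac a{1+t}\max(1,\|x\|_\infty).$$
Hence $\|x\|_\infty\le a$, which means that the rows of $\Gamma(H^\circ+tD)$ lie in $aB$. Finally, the resolvent identity gives
$$\|\Gamma(H+tD)-\Gamma(H^\circ+tD)\|_F=o(\sqrt p),\qquad\|\Gamma(H+tD)-\Gamma(H)\|=O(t),$$
where the last constant depends only on $\kappa$. Let $p\to\infty$ and then $t\to0$. ∎

*Proof of Theorem 1(b).* Let $C^\circ$ have rows in $aB$ and satisfy $\|C-C^\circ\|_F^2=o(p)$. We may assume $\sigma\le\rho_p\Lambda$, since otherwise the range of $\lambda$ is empty. Fix $t>0$, and apply Lemma 3.2 with $\rho_0=1$.

For each $\lambda'\in\mathcal L$, the vector $w(\lambda')$ is centered and has a bounded Lipschitz constant. The variance bound, applied row by row, gives
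$$\mathbb E\|(C-C^\circ)w(\lambda')\|^2=o(p).$$
Also, $C^\circ w(\lambda')\in[-a,a]^N$. By (3.2), uniformly over the stated range of $\lambda$,
$$\operatorname{dist}(v,[-a,a]^N)\le\kappa^2t\sqrt p+\rho_p\|\zeta\|+o_P(\sqrt p).$$
Since $t$ is arbitrary, this distance is $o_P(\sqrt p)$, and so is $\|\xi\|$. Lemma 3.1 now gives
$$\|\widehat\beta_N\|=o_P(\lambda\sqrt p),\qquad\operatorname{dist}(\widehat v,[-a,a]^N)=o_P(\sqrt p).$$
Every false discovery has $|\widehat v_l|=1$. Hence $(1-a)^2V(\lambda)=o_P(p)$. ∎

*Proof of Corollary 2.* Let $P$ be the projection onto the column space of $X$. Comparing the objective at $\widehat\beta$ and at $0$ gives $\|P(y-X\widehat\beta)\|\le\|Py\|$. If $\mathrm{TPP}(\lambda)\ge u$, the optimality conditions therefore imply
$$u|S|\lambda^2\le\|X^\top(y-X\widehat\beta)\|^2\le\kappa^2\|Py\|^2 .$$
With high probability, $|S|\ge\epsilon p/2$ and $\|Py\|^2$ is at most a constant times $p$. So $\lambda\le\Lambda$ for some $\Lambda$ depending on $u$ and $\sigma_0$. Theorem 1(a) gives $\mathrm{FDP}\ge V/p\ge c$.

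For the second statement, the optimality conditions give $\|\widehat\beta-\beta\|=O_P(\lambda\sqrt p)$. The number of missed signals is thus at most
$$\#\{j\in S:|\beta_j|\le\sqrt\lambda\}+O_P(\lambda p)=o_P(p).$$
Theorem 1(b) gives $V=o_P(p)$. ∎

## 4 Examples

**Uniformly weak correlations.** Let $\nu=\max_{i,j}|G_{ij}-\mathbf 1_{i=j}|\le1/8$. We claim that
$$\frac1p\|G-I\|_F^2\le8(1+\kappa^2)^2d_1(X)+40\kappa^4\nu ,$$
which proves Case 2.

Let $h$ be admissible for the index $l$, and put $\eta=\|Gh-e_l\|$. If $\eta>1/2$, then $\|Ge_l-e_l\|\le2(1+\kappa^2)\eta$. Otherwise $(1-2\nu)h_l\le(Gh)_l\le3/2$, so $\|h\|_1\le4$ and $\|Gh-h\|_\infty\le4\nu$. Consequently
$$\|h-e_l\|^2=\langle h-e_l,Gh-e_l\rangle-\langle h-e_l,Gh-h\rangle\le\eta\|h-e_l\|+20\nu .$$
Thus $\|h-e_l\|\le\eta+\sqrt{20\nu}$, and
$$\|Ge_l-e_l\|\le(1+\kappa^2)\eta+\kappa^2\sqrt{20\nu}.$$
Squaring and averaging over $l$ proves the claim.

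For i.i.d. $\mathcal N(0,1/n)$ entries with $n/p\to\delta$, we have $\nu\to0$ and $\|G-I\|_F^2/p\to1/\delta$ almost surely. If $\epsilon<\delta$, the usual exponential bounds on extreme singular values and a union bound over $F$ give (A2) for small $\gamma$. This recovers the positivity of the boundary in [11] for priors satisfying (A1).

**Local correlations.** If $G_{ij}=r^{|i-j|}$ with $|r|<1$, then $G^{-1}$ is tridiagonal. In each column, the sum of the off-diagonal magnitudes is at most $2|r|/(1+r^2)<1$ times the diagonal entry. Theorem 1(b) applies with a margin.

Now let $G$ be circulant, with unit diagonal, entry $r$ between neighbors, and zeros elsewhere, where $|r|<1/2$. Write $r=\theta/(1+\theta^2)$ with $|\theta|<1$. Up to exponentially small errors, the entries of $G^{-1}$ at cyclic distance $m$ are $(-\theta)^m$ times the diagonal entry. The ratio of the off-diagonal sum to the diagonal therefore tends to
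$$\frac{2|\theta|}{1-|\theta|},$$
which equals one exactly when $|r|=3/10$.

Below this value, Theorem 1(b) applies with a margin. Above it, a fixed number of entries in each column already violate dominance by a fixed amount. Hence $\liminf d_1(X)>0$, and Theorem 1(a) applies.

**Neither assumption can simply be dropped.** Let $G$ be block diagonal, with $3\times3$ blocks having unit diagonal and off-diagonal entries $-0.4$. This design is well conditioned. Its defect is positive, because each column regresses on the other two in its block with coefficients $-2/3$.

Take signals equal to $\pm1$, $\sigma=0$ and $\lambda=0.9$. A lone signal in a block is selected by itself. Two signals of opposite signs are selected without the third variable. Two signals of equal sign give marginal correlations of magnitudes $0.6,0.6,0.8$, so nothing is selected. The power is positive and there are no false discoveries. Thus Theorem 1(a) fails for this two-point slab.

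Similarly, $X=[I_n\ \ 0]$ has defect $1-n/p$ and violates (A2). Without noise, it has no false discoveries and reaches power close to $n/p$.

## 5 Conclusions and Future Works

Under (A1) and (A2), the Lasso tradeoff is forced whenever the Gram matrix is not close to having a diagonally dominant inverse. For well-conditioned designs, dominance with a margin removes it at vanishing noise. The size of the correlations does not decide the matter. Vanishingly small correlations can force false discoveries, while autoregressive correlations close to one need not.

Our theorem decides whether the lower boundary is positive, but does not compute it, and the constants from Lemma 3.3 are very small. A useful bound in terms of $d_1(X)$ is the first open problem. The second is to count false discoveries for designs that are dominant without a margin. The third is to remove (A2). In view of the last example, it is natural to ask whether, under (A1), any design can reach power above $n/p$ with a vanishing FDP. Finally, the inequality (3.7) uses little beyond convexity, and it may lead to analogous criteria for SLOPE and the group Lasso.

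## Appendix A Basic Lemmas

**Lemma A.1.** Let $S$ be regular and $j\in S$. There is a compact interval $I_j$, depending only on $(\beta_{S\setminus\{j\}},g)$ and of length at least $2\lambda/\kappa^2$, such that $\beta_j-b_j$ is the point of $I_j$ nearest to $\beta_j$.

*Proof.* Let $r$ be the residual of the Lasso of $y$ on the columns $S\setminus\{j\}$. Regard $\chi=X_j^\top r/\lambda$ as a function of $\beta_j$. Since $r$ is the projection of $y$ onto a convex set, $\chi$ is nondecreasing and $\kappa^2/\lambda$-Lipschitz.

As in (3.2), $\chi$ is a bounded function plus an affine function of slope $\|(I-P_{S\setminus\{j\}})X_j\|^2/\lambda>0$. Hence
$$I_j=\{\beta_j:|\chi|\le1\}=[\theta^-,\theta^+]$$
is a compact interval of length at least $2\lambda/\kappa^2$. On this interval, the optimality conditions give $b_j=0$.

For $\beta_j>\theta^+$, take the solution at $\theta^+$ and add $\beta_j-\theta^+$ to its $j$th coordinate. The residual is unchanged and $w_j=1$, so this is the new solution. The case $\beta_j<\theta^-$ is symmetric. ∎

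**Lemma A.2.** If $S,S'\in\mathcal E$ differ in $m\le\gamma p$ indices, then
$$\big|\sqrt{Q(S)}-\sqrt{Q(S')}\big|\le6\kappa^2\sqrt{m/p}.$$

*Proof.* The set $T=S\cup S'$ is regular. Pad all regression vectors with zeros. For $l\notin T$,
$$c_l(S)-c_l(T)=\sum_{j\in T\setminus S}\big(c_l(T)\big)_j\,\big(c_j(S)-e_j\big).$$
The matrix with these rows has rank at most $m$ and spectral norm at most $2\kappa^2$. Its Frobenius norm is therefore at most $2\kappa^2\sqrt m$. The at most $m$ remaining rows of $C(S)$ each have norm at most $\kappa^2$. Thus
$$\big|\sqrt{pQ(S)}-\sqrt{pQ(T)}\big|\le3\kappa^2\sqrt m .$$
The same bound holds for $S'$. ∎

*Proof of Lemma 3.2.* Write $w=w(\lambda)$ and $w'=w(\lambda')$. Monotonicity of the subdifferential and (3.1) give
$$\langle w-w',\,G_{SS}^{-1}(\lambda w-\lambda'w')\rangle\le0 .$$
The spectrum of $G_{SS}^{-1}$ lies in $[\kappa^{-2},\kappa^2]$, so
$$\|w-w'\|\le\kappa^4\sqrt p\,\frac{|\lambda-\lambda'|}{\lambda}.$$
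For any fixed $\lambda_1>0$, a finite grid containing $\lambda_1$ therefore handles $[\lambda_1,\Lambda]$.

Now let $\lambda\le\lambda_1$ and $\sigma\le\rho_0\lambda$. With high probability $\|G_{SS}^{-1}X_S^\top g\|\le2\kappa\sqrt p$. On this event, (3.1) gives, for all such $\lambda$,
$$\|\beta_S-b(\lambda)\|\le K_4\lambda_1\sqrt p,\qquad K_4=\kappa^2+2\kappa\rho_0 .$$
We have $w_j=\operatorname{sign}\beta_j$ whenever $|\beta_j-b_j|<|\beta_j|$. Hence
$$\|w(\lambda)-\operatorname{sign}\beta_S\|^2\le4\,\#\{j\in S:|\beta_j|\le\sqrt{\lambda_1}\}+4K_4^2\lambda_1p .$$
For small enough $\lambda_1$, the right side is at most $t^2p/4$ with high probability. The same bound applies at $\lambda_1$ itself, so $\|w(\lambda)-w(\lambda_1)\|\le t\sqrt p$. ∎
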